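\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{Learning Arbitrary Graphs from Delayed Epidemic Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to recover the edge weights of a directed graph on $N$ nodes from epidemic cascades, when each infection is reported after a random delay and the starting times are unknown. To reach precision $\epsilon$, the algorithm of Hoffmann and Caramanis uses $N^2\log N/\epsilon^2$ cascades times a factor exponential in the maximum degree. We remove this factor. For every graph and every known delay distribution, with no moment assumption, $\OO(N^2\log N/\epsilon^2)$ cascades and polynomial time suffice. If the total weight entering each node is bounded, the same algorithm needs only $\OO(N\log N/\epsilon^2)$ cascades. Both rates are optimal up to constants, already for geometric delays. For geometric delays and maximum degree $d$, the best constant in the second rate grows as $\exp(\Theta(\log^2 d))$. Our estimator is exactly unbiased and uses cascades of all sizes. These results require the noise to be bounded below, as delays are. For arbitrary noise on bounded-degree graphs, we lower the dependence on $N$ from $N^2\log N$ to $N\log N$.
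\end{abstract}

\section{Introduction}

Diseases, rumors and computer viruses travel along networks that are rarely observed directly. What we usually have is a record of past outbreaks, from which the network must be inferred.

When the times of infection are exact, this problem is well understood. Netrapalli and Sanghavi \cite{NS} gave upper and lower bounds for discrete-time cascades. Their upper bounds assume \emph{correlation decay}: the weights entering each node sum to less than one. Abrahao et al.\ \cite{ACKP} treated continuous-time cascades, and showed that the first transmission of each cascade is enough to learn any graph.

In many applications, however, we only see the date of a diagnosis, and a patient may be diagnosed before the person who infected them. Hoffmann and Caramanis \cite{HC} introduced a model for this situation. For a graph of maximum degree $d$ with weights in $[p_{min},p_{max}]$, they learn all weights to precision $\epsilon$, with probability $1-\delta$, from
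\begin{equation}\label{eq:HC}
\OO\left(\frac{(1-p_{max})^{-4(d+1)}}{p_{min}^2\,s_2^2\,(s_0^2-s_2^2)^4}\cdot\frac{N^2}{\epsilon^2}\log\frac N\delta\right)
\end{equation}
cascades, where $s_0$ and $s_2$ depend on the noise \cite[Theorem 7]{HC}.\footnote{Their statement writes the exponential factor as $e^{4p_{max}(d+1)}$. We quote the form derived in their proof.} For general graphs the bound is exponential in $N$ \cite[Theorem 8]{HC}. They asked whether $\OO(d^2N\log N)$ cascades suffice, whether correlation decay is needed for such a bound, and whether cascades with more than two nodes can be used to learn the weights of graphs other than trees.

Later work went in other directions. Hoffmann et al.\ \cite{HBGC} learned mixtures of graphs. Wilinski and Lokhov \cite{WL} handled noisy times with a message-passing method, which they evaluated experimentally. Goel et al.\ \cite{Goel} trained neural estimators for noisy final states, with the graph and the seeds known. We know of no improvement on \eqref{eq:HC} in the model of \cite{HC}. In this paper we determine the worst-case sample complexity of learning from delayed reports, and we address the three questions above.

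\begin{table}[t]
\centering
\caption{Notations}
\begin{tabular}{cl}
\hline
$N$, $M$ & Number of nodes, number of cascades.\\
$p_{ij}$ & Weight of the edge $(i,j)$, equal to $0$ if there is no such edge.\\
$\lambda=\max_j\sum_i p_{ij}$ & Largest total weight entering a node.\\
$z$, $\tau$ & Source and starting time of a cascade.\\
$S$, $k=|S|$ & Set of infected nodes, size of the cascade.\\
$T_i$, $Y_i=T_i+n_i$ & True and reported times of infection of node $i$.\\
$q_l=\p(n_i=l)$ & Distribution of the noise.\\
$\beta=(1-q_0)/q_0$ & Odds that a report is late.\\
\hline
\end{tabular}
\end{table}

\subsection{Model}

We work in the limited-noise setting of \cite{HC}.

\textbf{Propagation model:} Cascades are independent and follow the independent cascade model \cite{KKT}, with weights $p_{ij}\in[0,1]$. A source $z$ is drawn uniformly among the $N\ge2$ nodes. Independently, each edge $(i,j)$ is open with probability $p_{ij}$. The source is infected at an integer time $\tau$, which is unknown and may change arbitrarily between cascades. Node $i$ is infected at time $T_i=\tau+\mathrm{dist}(z,i)$, where the distance is taken along open directed edges. We write $S=\{i:T_i<\infty\}$ and $k=|S|$.

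\textbf{Observation model:} We see the set $S$ and the reports $Y_i=T_i+n_i$ for $i\in S$. The $n_i$ are i.i.d.\ integers, independent of the cascade, with known distribution $(q_l)$. We speak of a \textbf{delay distribution} when the support is bounded below. Adding a constant to the noise only changes $\tau$, so in that case we assume $q_0>0$ and $q_l=0$ for $l<0$. We leave aside the noiseless case $q_0=1$. Outside Section \ref{sec:twosided}, the noise is a delay distribution.

\textbf{Learning task:} We want estimates with $|\hat p_{ij}-p_{ij}|\le\epsilon$ for all $i\ne j$, with probability at least $1-\delta$, where $\epsilon,\delta\in(0,1)$. The positive constants $C,c$, and those hidden in asymptotic notation, depend only on the noise distribution. For running times we count arithmetic operations. We assume unit-cost access to samples of the noise, to the $q_l$, and to the Fourier coefficients $\phi_l$ of Section \ref{sec:bias}, which also depend only on the noise distribution.

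\subsection{Where is the difficulty?}

\subsubsection{Small-cascade approaches}
The algorithm behind \eqref{eq:HC} keeps only cascades of size $1$ or $2$. On the complete graph with weights $1/2$, these have probability at most $N2^{-(N-1)}$. No sharper analysis of that algorithm can give a polynomial bound.

\subsubsection{First-transmission approaches}
As in \cite{ACKP}, we would like to read the weights from the first step of each cascade. Indeed,
\begin{equation}\label{eq:I}
I_{ij}=\one\{z=i,\ T_j=\tau+1\}\qquad\text{satisfies}\qquad \E I_{ij}=p_{ij}/N .
\end{equation}
But the first node to report need not be the source. A node can report first in a constant fraction of the cascades while being the source in only a fraction $1/N$.

The event $\{z=i\}$ involves every node. Undoing the noise node by node gives a product of up to $N$ signed factors, whose variance can be exponential. The same obstacle appears in lossy population recovery \cite{DRWY}, where it can be overcome only with an exponent that grows with the noise \cite{DOS,PSW}. We also use alternating signs, as the unbiased estimator for that problem does. We avoid the loss thanks to two properties of cascades:
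\begin{itemize}
\item[(P1)] Exactly one node is infected at time $\tau$.
\item[(P2)] The times of infection form an interval of integers. Hence the $l$-th earliest node is infected by time $\tau+l-1$, and any two times of infection differ by less than $k$.
\end{itemize}
By (P1), it is enough to undo the delay of a single node. We do this with an alternating series whose terms repeatedly postpone the earliest report. The coefficients may grow exponentially, but the series stops at the first tie. By (P2), the probability of avoiding ties decays faster than any exponential.

\subsection{Contributions}
\begin{itemize}
\item For every delay distribution, we learn the weights of \emph{any} graph in polynomial time from $\OO(N^2\log(N/\delta)/\epsilon^2)$ cascades. The bound does not involve $d$, $p_{min}$ or $p_{max}$ (Theorem \ref{thm:main}).
\item When $\lambda$ is bounded, the same algorithm needs $\OO(N\log(N/\delta)/\epsilon^2)$ cascades. This covers all bounded-degree graphs. It also covers all graphs with correlation decay, with no dependence on the degree (Theorem \ref{thm:main}).
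\item We prove matching lower bounds for a class of delays that includes the geometric ones. Without correlation decay, no bound of the form $\mathrm{poly}(d)\,N\log N$ holds uniformly over the weights (Theorem \ref{thm:lower}).
\item For noise that is not bounded below, we improve \eqref{eq:HC} by a factor $N$ and remove its dependence on $p_{min}$. In this case the bound remains exponential in $d$ (Theorem \ref{thm:twosided}).
\end{itemize}

\section{Learning general graphs}\label{sec:general}

We build an unbiased estimator $Z_{ij}=A_{ij}+B_{ij}$ of $I_{ij}$ from a single cascade. The term $A_{ij}$ is a truncated alternating series (Section \ref{sec:estimators}), and $B_{ij}$ cancels the truncation error (Section \ref{sec:bias}). We then bound the second moment (Section \ref{sec:variance}) and deduce the sample complexity (Section \ref{sec:sample}).

In Sections \ref{sec:estimators} to \ref{sec:variance}, the true times of infection are fixed. Probabilities and expectations refer to the noise and to the randomness of the algorithm. We fix distinct nodes $i,j\in S$. If $i$ or $j$ is not in $S$, we set $Z_{ij}=0$, which equals $I_{ij}$.

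\subsection{Estimators}\label{sec:estimators}

The algorithm gives each node $x$ its own sequence of \emph{increments} $\xi_{x,1},\xi_{x,2},\dots$. They are all independent, and distributed as the noise conditioned on being positive.

\begin{definition}
Let $S'\subseteq S$ be nonempty and let $y\in\Z^{S'}$. If the minimum of $y$ is attained at a single node, this node is the \emph{leader} of $y$. A \emph{move} adds to the leader's coordinate its next unused increment. If there is no leader, the move kills the process, and every function is taken to be $0$ on the dead state. We write $Qf(y)$ for the expected value of $f$ after one move from $y$.
\end{definition}

A move that does not kill the process raises $\min y$ by at least $1$. The next identity is the basis of all our estimators.

\begin{lemma}\label{lem:basic}
Suppose that a single node $z'$ minimizes $T$ on $S'\subseteq S$. Let $Y$ be the vector of reports on $S'$, and let $Y^\circ$ be the same vector with $Y_{z'}$ replaced by $T_{z'}$. For every bounded function $f$,
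$$\E f(Y)=q_0\,\E\big[(f+\beta Qf)(Y^\circ)\big].$$
\end{lemma}
\begin{proof}
For $x\ne z'$ we have $Y_x\ge T_x>T_{z'}$, so $z'$ is the leader of $Y^\circ$. The delay $n_{z'}$ is independent of $Y^\circ$. With probability $q_0$ it is zero, and then $Y=Y^\circ$. With probability $1-q_0=q_0\beta$ it is positive, and then $Y$ is distributed as the result of one move from $Y^\circ$.
\end{proof}

\begin{definition}
Let $Y^{(r)}$ be the result of $r$ moves from the full vector of reports $Y\in\Z^S$. We set
$$f_{ij}(y)=\frac1{q_0}\one\{i\text{ is the leader of }y,\ y_j=y_i+1\},\qquad
A_{ij}=\frac1{q_0}\sum_{r=0}^{2k-1}(-\beta)^r f_{ij}(Y^{(r)}).$$
\end{definition}

\begin{proposition}\label{prop:A}
With $Y^\circ$ as in Lemma \ref{lem:basic} for $S'=S$, we have
$$\E A_{ij}=I_{ij}-\beta^{2k}\,\E\, Q^{2k}f_{ij}(Y^\circ).$$
\end{proposition}
\begin{proof}
Let $e_r=\E\,Q^rf_{ij}(Y^\circ)$. By (P1), Lemma \ref{lem:basic} applies to $Q^rf_{ij}$ and gives $\E f_{ij}(Y^{(r)})=q_0(e_r+\beta e_{r+1})$. The sum telescopes, so $\E A_{ij}=e_0-\beta^{2k}e_{2k}$.

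The leader of $Y^\circ$ is $z$, so $e_0=0$ unless $z=i$. If $z=i$, then $T_j\ge\tau+1$, and $Y_j=\tau+1$ holds exactly when $T_j=\tau+1$ and $n_j=0$. Hence $e_0=I_{ij}$.
\end{proof}

We truncate the series because (P2) gives control over $\OO(k)$ moves only. For heavy-tailed delays, the infinite series need not converge.

\subsection{Removing the bias}\label{sec:bias}

We now estimate the remainder in Proposition \ref{prop:A} exactly. We can afford an estimator of size $C^k$, because it will be nonzero only on a much rarer event. The first step is an unbiased test for the true times of two nodes.

Let $P(X)=\sum_l q_lX^l$, and let $\sum_l\gamma_lX^l$ be the formal power series $1/P$. Thus $\sum_{l=0}^r\gamma_lq_{r-l}=\one\{r=0\}$, and induction gives $|\gamma_l|\le q_0^{-l-1}$. Let $\Phi(\omega)=\overline{P(e^{\mathrm i\omega})}/P(e^{\mathrm i\omega})$, with $\Phi=0$ where the denominator vanishes, and let
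$$\phi_r=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(\omega)e^{-\mathrm ir\omega}\,d\omega\qquad(r\in\Z).$$
These numbers are real, since $\Phi(-\omega)=\overline{\Phi(\omega)}$, and $|\phi_r|\le1$. Taking Fourier coefficients in the identity $P\Phi=\overline P$ gives
\begin{equation}\label{eq:flip}
\sum_{l\ge0}q_l\,\phi_{r-l}=q_{-r}\qquad(r\in\Z).
\end{equation}
In words, the filter $\phi$ turns a delay into an advance. For integers $v,w,y$, define
$$\Psi_v(y)=\sum_{l=0}^{2k}\gamma_l\,\phi_{v+l-y},\qquad
\Psi'_w(y)=\sum_{l=0}^{2k}\gamma_l\,\one\{y=w-l\}.$$
Both are bounded in absolute value by $(2k+1)q_0^{-2k-1}$.

\begin{lemma}\label{lem:filter}
For distinct $a,b\in S$ and integers $v<w<v+k$,
$$\E\big[\Psi_v(Y_a)\Psi'_w(Y_b)\big]=\one\{T_a=v,\ T_b=w\}.$$
\end{lemma}
\begin{proof}
The two factors are independent. By \eqref{eq:flip} and the definition of $\gamma$,
\begin{align*}
\E\Psi_v(Y_a)&=\sum_{l=0}^{2k}\gamma_l\,q_{T_a-v-l},&&\text{which equals }\one\{T_a=v\}\text{ if }T_a\le v+2k,\\
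\E\Psi'_w(Y_b)&=\sum_{l=0}^{2k}\gamma_l\,q_{w-T_b-l},&&\text{which equals }\one\{T_b=w\}\text{ if }T_b\ge w-2k.
\end{align*}
So the product is $1$ when $T_a=v$ and $T_b=w$. Conversely, suppose the product is nonzero. Then $T_a\ge v$ and $T_b\le w$. By (P2), $T_a<T_b+k<v+2k$ and $T_b>T_a-k>w-2k$. Both formulas apply, and they force $T_a=v$ and $T_b=w$.
\end{proof}

The correction tries each node $a$ as the source. The filters locate $a$ and one other node in time. A round of moves on the remaining nodes cancels the cases where $a$ is not the source.

\begin{definition}\label{def:B}
For $a\in S$, let $b=b(a)$ be the node of smallest index in $S\setminus\{a\}$, and let $S_a=S\setminus\{a,b\}$. Let $n'$ be a fresh sample of the noise. For integers $v<w<v+k$, we compute $H_{a,v,w}$ in two phases, with the convention $\min\emptyset=\infty$.
\begin{enumerate}
\item Start from the reports on $S_a$. If their minimum is at most $v-k$, return $0$. Otherwise, make moves until the minimum is at least $v$, and return $0$ if the process dies. Let $\nu<k$ be the number of moves made.
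\item Add the coordinates $y_a=v$ and $y_b=w+n'$, and make $2k$ further moves. Return $(-\beta)^\nu$ times the value of $f_{ij}$ at the final state.
\end{enumerate}
Each such computation reads the sequences of increments from their beginning, and its second phase continues where its first phase stopped. We set
$$B_{ij}=\beta^{2k}\sum_{a\in S}\ \sum_{v<w<v+k}\Psi_v(Y_a)\,\Psi'_w(Y_{b(a)})\,H_{a,v,w},\qquad Z_{ij}=A_{ij}+B_{ij}.$$
\end{definition}

A term vanishes unless $0\le w-Y_{b(a)}\le2k$, so at most $k^2(2k+1)$ terms are nonzero. Since $\beta\le1/q_0$, we have $|H_{a,v,w}|\le q_0^{-k}$. Therefore the absolute values of the terms sum to at most $C^k$, and in particular
\begin{equation}\label{eq:Bsize}
|B_{ij}|\le C^k .
\end{equation}
Adding a constant to all reports leaves $A_{ij}$ unchanged and only shifts the indices $v,w$ in $B_{ij}$. Hence $Z_{ij}$ does not depend on $\tau$.

\begin{proposition}\label{prop:unbiased}
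$\E Z_{ij}=I_{ij}$.
\end{proposition}
\begin{proof}
By the bound above, we may take expectations term by term. For fixed $(a,v,w)$, the variable $H_{a,v,w}$ is independent of $(Y_a,Y_b)$. Lemma \ref{lem:filter} and (P2) give
$$\E B_{ij}=\beta^{2k}\sum_{a\,:\,T_a<T_{b(a)}}\E H_{a,T_a,T_{b(a)}}.$$
Fix such a node $a$, and write $v=T_a$ and $w=T_b$. There are two cases.
\begin{enumerate}
\item $a=z$. This term is present by (P1). All reports on $S_a$ exceed $v=\tau$, so $\nu=0$. The second phase starts from a vector distributed as $Y^\circ$. Hence $\E H_{a,v,w}=\E\,Q^{2k}f_{ij}(Y^\circ)$.
\item $a\ne z$. Then $\tau<T_a<T_b$, so $z\in S_a$. By (P2), $v-k<\tau<v$. Let $g(y)$ be the expected value of $H_{a,v,w}$ when the reports on $S_a$ equal $y$. The function $g$ is bounded, and conditioning on the first move shows that
$$g(y)=-\beta\,Qg(y)\qquad\text{whenever }v-k<\min y<v.$$
(Both sides are $0$ if $y$ has no leader.) Apply Lemma \ref{lem:basic} on $S_a$. The modified vector there has minimum $\tau$, so $g+\beta Qg$ vanishes on it. Hence $\E H_{a,v,w}=0$.
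\end{enumerate}
Thus $\E B_{ij}=\beta^{2k}\E\,Q^{2k}f_{ij}(Y^\circ)$, and Proposition \ref{prop:A} completes the proof.
\end{proof}

\subsection{Bounding the variance}\label{sec:variance}

As node $x$ is postponed, it passes through the successive points of its \emph{itinerary}
$$R_x=\{Y_x,\ Y_x+\xi_{x,1},\ Y_x+\xi_{x,1}+\xi_{x,2},\ \dots\}.$$
The sets $R_x-T_x$ are i.i.d. Let $\mathcal E(S',t)$ be the event that the sets $R_x\cap(-\infty,\tau+t)$, for $x\in S'$, are pairwise disjoint. For an integer $u\ge0$, let $X_u$ be the number of points of $R_x-T_x$ in $[0,u)$. For an integer $t\ge0$, define
$$\rho(t)=e^t\big(\E e^{-X_u}\big)^{\max(u-2,0)},\qquad u=\lfloor t/2\rfloor .$$
This function depends only on the noise distribution.

\begin{lemma}\label{lem:ties}
If $S'\subseteq S$ omits at most two nodes and $0\le t\le2k$, then $\p(\mathcal E(S',t))\le\rho(t)$. Moreover $\rho(t)^{1/t}\to0$ as $t\to\infty$. If the noise has a finite exponential moment, then $\rho(t)\le Ce^{-ct^2}$.
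\end{lemma}
\begin{proof}
We have $u\le k$. By (P2), each of the $u$ earliest nodes $x$ satisfies $[T_x,T_x+u)\subseteq[\tau,\tau+t)$. At least $\max(u-2,0)$ of them lie in $S'$. Their counts $|R_x\cap[T_x,T_x+u)|$ are independent copies of $X_u$. On $\mathcal E(S',t)$ these counts sum to at most $t$, because $[\tau,\tau+t)$ contains $t$ integers. Markov's inequality, applied to the exponential of minus this sum, gives the first claim.

The noise is finite, so $X_u\to\infty$ almost surely. Hence $\E e^{-X_u}\to0$, which gives the second claim.

Finally, suppose $\E e^{\alpha n_x}<\infty$ for some $\alpha>0$. The same then holds for the increments, so
$$\p(X_u\le l)=\p(n_x+\xi_{x,1}+\dots+\xi_{x,l}\ge u)\le e^{-\alpha u}C^{l+1}.$$
Taking $l$ to be the integer part of a small multiple of $u$ gives $\E e^{-X_u}\le Ce^{-cu}$, and the third claim follows.
\end{proof}

The second moment of $Z_{ij}$ is therefore bounded, and it is very small when $i$ is infected late.

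\begin{proposition}\label{prop:variance}
There is a finite nonincreasing function $W$, depending only on the noise distribution, such that $W(0)\ge1$, $W(D)^{1/D}\to0$ as $D\to\infty$, and
$$\E Z_{ij}^2\le W(T_i-\tau).$$
If the noise has a finite exponential moment, then $W(D)\le Ce^{-cD^2}$.
\end{proposition}
\begin{proof}
Let $D=T_i-\tau<k$, and write $\|\cdot\|$ for the $L^2$ norm. A node leaves a point of its itinerary only when that point is the current minimum, and the minimum strictly increases. So two different nodes never leave the same point. Consequently, if the process on $S$ is alive with minimum at least $\tau+t$, then $\mathcal E(S,t)$ holds.

Suppose $f_{ij}(Y^{(r)})\ne0$. The minimum of $Y^{(r)}$ is at least $\tau+r$. It is attained at $i$, so it is also at least $T_i=\tau+D$. Thus $\mathcal E(S,\max(r,D))$ holds. By Lemma \ref{lem:ties} and the triangle inequality,
$$\|A_{ij}\|\le\sum_{r=0}^{2k-1}q_0^{-r-2}\rho(\max(r,D))^{1/2}\le\sum_{t\ge D}(t+1)\,q_0^{-t-2}\rho(t)^{1/2}.$$

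Now suppose that the term $(a,v,w)$ of $B_{ij}$ is nonzero. Then $w\ge Y_b\ge\tau$, so $v>\tau-k$. The second phase starts with minimum $v$ and survives $2k$ moves, so it ends with minimum larger than $\tau+k$. The points left in the first phase are smaller than $v$, and those left in the second are at least $v$. So again no two nodes of $S_a$ leave the same point, and $\mathcal E(S_a,k)$ holds. By \eqref{eq:Bsize} and a union bound over $a$,
$$\|B_{ij}\|\le C^k\big(k\rho(k)\big)^{1/2}.$$

Since $k>D$, the bound on $\E Z_{ij}^2$ holds with
$$W(D)=\Big(\sum_{t\ge D}C_0^{\,t+1}\rho(t)^{1/2}\Big)^2$$
for a large enough constant $C_0\ge1$. The properties of $W$ follow from $\rho(0)=1$ and Lemma \ref{lem:ties}.
\end{proof}

\subsection{Sample complexity}\label{sec:sample}

From now on, expectations also include the cascade. We combine cascades by the standard median-of-means method (see, e.g., \cite{AMS}). The algorithm needs no information about the graph.

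\begin{algorithm}[H]
\caption{Learn the weights of any graph from delayed reports.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{LearnWeights}{$M$ cascades, $\delta$}
\State Form $L=\lceil8\log(N^2/\delta)\rceil$ disjoint blocks of $\lfloor M/L\rfloor$ cascades
\For{each cascade}
\State Draw new increments and a new $n'$, and compute $Z_{ij}$ for all $i\ne j$
\EndFor
\For{each pair $i\ne j$}
\State $\hat p_{ij}\gets$ median over the blocks of the block average of $NZ_{ij}$
\EndFor
\State \Return $(\hat p_{ij})$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Let $K(\lambda)=\sum_{D\ge0}W(D)\lambda^D$. By Proposition \ref{prop:variance}, $K(\lambda)$ is finite for every $\lambda$. If the noise has a finite exponential moment, then $K(\lambda)\le C\sum_De^{-cD^2}\lambda^D$, so
\begin{equation}\label{eq:K}
K(\lambda)\le\exp\big(C\log^2(2+\lambda)\big).
\end{equation}

\begin{theorem}\label{thm:main}
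Fix any delay distribution. For every weighted directed graph on $N$ nodes, with $\lambda=\max_j\sum_ip_{ij}$, Algorithm \ref{alg:main} learns all weights to precision $\epsilon$ with probability at least $1-\delta$, provided
$$M\ \ge\ C\,\min\{N,K(\lambda)\}\,\frac{N}{\epsilon^2}\log\frac N\delta .$$
Its running time is $\OO(MN^5)$.
\end{theorem}
\begin{proof}
Since $Z_{ij}$ does not depend on the starting time, its values on the $M$ cascades are i.i.d. By Proposition \ref{prop:unbiased} and \eqref{eq:I}, $\E[NZ_{ij}]=p_{ij}$.

If $T_i-\tau=D$, there is an open path of length $D$ from the source to $i$. Summing over $x_0$ first, then over $x_1$, and so on, we get
$$\p(T_i-\tau=D)\le\frac1N\sum_{x_0,\dots,x_D\,:\,x_D=i}\ \prod_{l=1}^Dp_{x_{l-1}x_l}\le\frac{\lambda^D}N .$$
Proposition \ref{prop:variance} now gives $\E Z_{ij}^2\le\min\{W(0),K(\lambda)/N\}$. So the variance of $NZ_{ij}$ is at most $\sigma^2=N\min\{NW(0),K(\lambda)\}$.

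For $C$ large enough, each block contains at least $4\sigma^2/\epsilon^2$ cascades. By Chebyshev's inequality, a block average is off by more than $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median is off by more than $\epsilon$ with probability at most $e^{-L/8}\le\delta/N^2$. A union bound over the pairs gives the guarantee.

For a cascade of size $k$, we run $\OO(k^3)$ processes of $\OO(k)$ moves each, and a move costs $\OO(k)$. The processes do not depend on $(i,j)$, and each state contributes to at most $k$ pairs. So a cascade costs $\OO(k^5)$ operations.
\end{proof}

Correlation decay means $\lambda<1$, and maximum degree $d$ implies $\lambda\le d$. Taking $\epsilon=p_{min}/3$ and thresholding at $p_{min}/2$ identifies the edges. We obtain:

\begin{corollary}\label{cor:main}
For any delay distribution, each of the following can be done in polynomial time, with probability at least $1-\delta$.
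\begin{enumerate}
\item Learn the weights of any graph with correlation decay from $\OO(N\log(N/\delta)/\epsilon^2)$ cascades.
\item Learn the weights of any graph of maximum degree $d$ from $\OO(K(d)\,N\log(N/\delta)/\epsilon^2)$ cascades.
\item Learn the directed edges of any graph whose nonzero weights are at least $p_{min}$ from $\OO(N^2\log(N/\delta)/p_{min}^2)$ cascades.
\end{enumerate}
\end{corollary}

\section{Lower bounds}\label{sec:lower}

With exact times, \eqref{eq:I} shows that $\OO(N\log N/\epsilon^2)$ cascades suffice for every graph. We now prove that delays can really cost the extra factor in Theorem \ref{thm:main}. We build graphs in which some edges matter only when their tail is the source, while many other sources produce similar reports.

\begin{definition}
A delay distribution is \emph{$\theta$-regular}, for $\theta\in(0,1)$, if $q_{l+1}\ge\theta q_l$ for all $l\ge0$.
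\end{definition}

Geometric, negative binomial and power-law delays are examples. For such noise,
\begin{equation}\label{eq:shift}
\p(n_x+\Delta=l)\le\theta^{-\Delta}\,\p(n_x=l)\qquad\text{for all integers }l\text{ and }\Delta\ge0.
\end{equation}

We use the usual reduction to testing. Its last sentence ensures that our bounds also hold under the convention $p_{max}<1$ of \cite{HC}.

\begin{lemma}\label{lem:fano}
Let $G_1,\dots,G_J$, with $J\ge16$, be graphs any two of which differ by at least $3\epsilon$ in some weight. Let $P_j$ be the distribution of one observed cascade on $G_j$, and suppose that $\chi^2(P_j\|P_0)\le\zeta$ for all $j$ and some distribution $P_0$. Then learning these graphs to precision $\epsilon$ with probability $4/5$ requires $M\ge(\log J)/(2\zeta)$. The same is true if the learner only has to succeed once all weights are multiplied by $1-\eta$, for every small $\eta>0$.
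\end{lemma}
\begin{proof}
For $0\le\eta<1/3$, an output of precision $\epsilon$ determines $j$. Multiplying the weights by $1-\eta$ changes the distribution of $M$ cascades by at most $MN^2\eta$ in total variation. So in both cases some test recovers $j$ from $P_j^{\otimes M}$ with probability at least $3/4$. For uniform $j$, Fano's inequality shows that the mutual information between $j$ and the data is at least $\frac34\log J-\log2\ge\frac12\log J$. This information is at most $M\max_j\mathrm{KL}(P_j\|P_0)\le M\zeta$.
\end{proof}

\begin{definition}
For integers $m\ge2$ and $D\ge1$, a \emph{gadget} has the following nodes and edges, all of weight $1$:
\begin{itemize}
\item an \emph{out-tree}: a complete $m$-ary tree of depth $D$, directed away from its root $h$;
\item an \emph{in-tree}: a complete $m$-ary tree of depth $D$, directed toward its root $r$;
\item a perfect matching, directed from the leaves of the out-tree to the leaves of the in-tree;
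\item a node $h'$, with edges $r\to h$ and $r\to h'$;
\item $m$ \emph{sinks}, each receiving an edge from $h$ and an edge from $h'$.
\end{itemize}
\end{definition}

A gadget has at most $6m^D$ nodes, and each node meets at most $2m+1$ edges. Let $G_0$ consist of $\lfloor N/(6m^D)\rfloor$ disjoint gadgets, padded with isolated nodes. It has $J=m\lfloor N/(6m^D)\rfloor$ sinks. For each sink $j$, let $G_j$ be $G_0$ with the weight of the edge $h\to j$ lowered to $1-3\epsilon$. Let the starting times be independent and uniform on $\{1,\dots,t_{max}\}$, and let $P_j$ be the distribution of one observed cascade on $G_j$.

\begin{proposition}\label{prop:chi}
For $\theta$-regular delays and $t_{max}$ large enough, every sink $j$ satisfies
$$\chi^2(P_j\|P_0)\le\frac{18\,\epsilon^2}{N\,m^D\,\theta^{2(D+1)(D+3)}} .$$
\end{proposition}
\begin{proof}
We work in the gadget of $j$, and set $\Delta=2D+2$. Let $\mu_t$ be the distribution of the observation on $G_0$ when $z=h$ and $\tau=t$. In this cascade, the sinks are infected at time $t+1$, the in-tree nodes of height $l$ at time $t+D+1+l$, and $h'$ at time $t+\Delta$.

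We first compare $P_j$ with $P_0$. If $z\ne h$, then $h$ can only be infected by $r$, so $h'$ is infected no later than $h$ and the edge $h\to j$ has no effect. If $z=h$ and this edge is closed, the only change is that $j$ is infected $\Delta$ steps later, by $h'$. Let $\mu_t'$ be the resulting distribution. Then
$$P_j-P_0=\frac{3\epsilon}{Nt_{max}}\sum_{t=1}^{t_{max}}(\mu'_t-\mu_t).$$
By \eqref{eq:shift}, $\mu_t'\le\theta^{-\Delta}\mu_t$, so $\chi^2(\mu'_t\|\mu_t)\le\theta^{-\Delta}$.

Next we bound $P_0$ from below. Let $t>D+1$, and start a cascade on $G_0$ at time $t-D-1$ from one of the $m^D$ leaves of the in-tree. It climbs to $r$, and reaches $h$ and $h'$ at time $t$. Compare it with the cascade started from $h$ at time $t$. The $D+1$ nodes of the climbing path, and $h'$, are infected exactly $\Delta$ steps earlier. The out-tree and the sinks keep their times. So does every in-tree node off the path, because its whole subtree is off the path. By \eqref{eq:shift}, the distribution of the observation is at least $\theta^{\Delta(D+2)}\mu_t$. Therefore
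$$P_0\ge\frac1{Nt_{max}}\sum_{t=1}^{t_{max}}\kappa_t\,\mu_t,$$
where $\kappa_t=\kappa:=m^D\theta^{\Delta(D+2)}$ for $t>D+1$. For $t\le D+1$ we take $\kappa_t=1$, using the source $h$ itself.

The Cauchy--Schwarz inequality, applied at each possible observation, now gives
$$\chi^2(P_j\|P_0)\le\frac{9\epsilon^2}{Nt_{max}}\sum_{t=1}^{t_{max}}\frac{\chi^2(\mu'_t\|\mu_t)}{\kappa_t}\le\frac{9\epsilon^2}{N\theta^\Delta}\left(\frac1\kappa+\frac{D+1}{t_{max}}\right).$$
It remains to take $t_{max}\ge(D+1)\kappa$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix a $\theta$-regular delay distribution, and let $\epsilon\le1/8$. For $N$ large enough, learning the weights to precision $\epsilon$ with probability $4/5$ requires:
\begin{enumerate}
\item $\Omega(N^2\log N/\epsilon^2)$ cascades over all graphs;
\item $\Omega(e^{c\log^2d}\,N\log N/\epsilon^2)$ cascades over graphs of degree at most $d$, for $d\ge5$ and $N\ge N_0(d,\theta)$;
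\item $\Omega(N\log N/\epsilon^2)$ cascades over graphs with $\lambda\le1/2$ and degree at most $1$.
\end{enumerate}
The third bound holds for every noise distribution.
\end{theorem}
\begin{proof}
We have $2(D+1)(D+3)\le16D^2$. So when $J\ge16$, Lemma \ref{lem:fano} and Proposition \ref{prop:chi} give
$$M\ge\frac{m^D\theta^{16D^2}N\log J}{36\,\epsilon^2}.$$
For the first bound, take $D=1$ and $m=\lfloor N/6\rfloor$, so that $J\ge m$.

For the second, take $m=\lfloor(d-1)/2\rfloor$ and $D=\lfloor\log m/(32\log(1/\theta))\rfloor$. If $D\ge1$, then $m^D\theta^{16D^2}\ge m^{D/2}\ge e^{c\log^2d}$. Otherwise $d$ is bounded in terms of $\theta$, and we use $D=1$ instead. In both cases $J\ge\sqrt N$ for large $N$.

For the third, let $G_0$ consist of $J=\lfloor N/2\rfloor$ disjoint directed edges of weight $1/2$, and obtain $G_j$ by lowering the $j$-th weight by $3\epsilon$. Even if the source and the true times are revealed, the $\chi^2$-divergence from $G_0$ is $36\epsilon^2/N$. Lemma \ref{lem:fano} applies.
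\end{proof}

Together with Theorem \ref{thm:main} and \eqref{eq:K}, this gives the optimal rates for geometric delays.

\begin{corollary}
For geometric delays, $\epsilon\le1/8$ and $\delta=1/5$, the optimal number of cascades is $\Theta(N^2\log N/\epsilon^2)$ over all graphs, and $\Theta(N\log N/\epsilon^2)$ under correlation decay. Over graphs of degree at most $d$, with $d$ large and $N\ge N_0(d,\theta)$, it is $e^{\Theta(\log^2d)}N\log N/\epsilon^2$.
\end{corollary}

\section{General noise}\label{sec:twosided}

If the noise is not bounded below, another node can report before the source is infected, and Lemma \ref{lem:basic} fails. We can still obtain the optimal dependence on $N$ for bounded-degree graphs. The statistics in this section, and the linear step that separates the two directions of an edge, come from \cite{HC}. What we add is a stable inversion and an analysis that uses their small variance. Let $s_l=\p(n_j-n_i\ge l)$, and note that $s_0-s_2\ge\p(n_i=n_j)>0$.

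\begin{theorem}\label{thm:twosided}
For any integer-valued noise and any graph of maximum degree $d$ with weights at most $p_{max}<1$, we can learn all weights to precision $\epsilon$, with probability at least $1-\delta$, from
$$M=\OO\left(\frac{(1-p_{max})^{-2(d+1)}}{(s_0-s_2)^2}\cdot\frac N{\epsilon^2}\log\frac N\delta\right)$$
cascades. The implied constant is absolute.
\end{theorem}
\begin{proof}
All constants in this proof are absolute. Fix $i\ne j$, and let
$$\Gamma=\frac1N\prod_{x\ne i,j}(1-p_{ix})(1-p_{jx})\ge\frac{(1-p_{max})^{2d}}N,\qquad
U_{ij}=\one\{S=\{i,j\}\}\,\frac{s_0\one\{Y_i<Y_j\}-s_2\one\{Y_j<Y_i\}}{s_0^2-s_2^2}.$$
In a cascade of size $2$, the source reports strictly first with probability $s_0$ and strictly last with probability $s_2$. So given $S=\{i,j\}$, the mean of $U_{ij}$ is $1$ if $z=i$ and $0$ if $z=j$. Hence $u_{ij}:=\E U_{ij}=p_{ij}\Gamma$. We also have $|U_{ij}|\le1/(s_0-s_2)$ and $\E U_{ij}^2\le2\Gamma/(s_0-s_2)^2$. Finally, $\pi_i:=\p(S=\{i\})\ge(1-p_{max})^d/N$ satisfies $N\pi_i\pi_j=(1-p_{ij})(1-p_{ji})\Gamma$.

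Let $\Sigma=u_{ij}+u_{ji}+N\pi_i\pi_j=(1+p_{ij}p_{ji})\Gamma$. Then $\Sigma^2-4u_{ij}u_{ji}=(1-p_{ij}p_{ji})^2\Gamma^2$, so
$$\Gamma=\tfrac12\Big(\Sigma+\sqrt{\Sigma^2-4u_{ij}u_{ji}}\Big),\qquad p_{ij}=u_{ij}/\Gamma .$$
We substitute empirical means in these formulas, replacing a negative radicand by $0$.

Let $\eta\in(0,1)$. By Bernstein's inequality and a union bound,
$$M=\OO\left(\frac{N\log(N/\delta)}{\eta^2(s_0-s_2)^2(1-p_{max})^{2d}}\right)$$
cascades estimate $u_{ij}$ within $\eta\Gamma$ and $\pi_i$ within $\eta\pi_i$, for all pairs at once, with probability $1-\delta$. The error is then $\OO(\eta\Gamma)$ on $\Sigma$ and $\OO(\eta\Gamma^2)$ on the radicand. We have $|\sqrt{y'}-\sqrt y|\le|y'-y|/\sqrt y$, and the true square root is at least $(1-p_{max})\Gamma$. So the error on $\Gamma$ is $\OO(\eta\Gamma/(1-p_{max}))$. Taking $\eta$ to be a small multiple of $\epsilon(1-p_{max})$ gives $|\hat p_{ij}-p_{ij}|\le\epsilon$.
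\end{proof}

\section{Discussion and Future work}

We have shown that reporting delays cost at most a factor $\OO(N)$ in sample complexity, on any graph, and that this factor is sometimes necessary. When the incoming weights are bounded, they cost only a constant.

The main question left open concerns noise that is not bounded below. For such noise, we do not know whether polynomially many cascades suffice on every graph.

The constant in Theorem \ref{thm:main} depends on the whole delay distribution, and it can be very large when $q_0$ is small. We have not tried to optimize it, or the running time. It would be useful to find the right dependence on the noise, and to handle a delay distribution that is not known in advance.

Finally, our first two lower bounds use weights close to $1$. When $p_{max}<1$ is fixed, the optimal rate for general graphs may lie strictly between $N\log N$ and $N^2\log N$.

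\end{document}
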